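\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{booktabs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\epstol}{\varepsilon_{\mathrm{tol}}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\wbf}{\mathbf{w}}
\newcommand{\qbf}{\mathbf{q}}
\newcommand{\gbf}{\mathbf{g}}
\newcommand{\ebf}{\mathbf{e}}

\title{A Short Convergence Proof for the Modified Efficient\\ Learnable Descent Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

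\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Chen, Ding and Ye for their modified efficient learnable descent algorithm. The theorem states that the iterates at which the smoothing level is reduced accumulate only at Clarke stationary points, and that a tolerance $\epstol$ is reached in $O(\epstol^{-3})$ iterations. Our proof has two steps. In the first, we freeze the dual variable of the smoothing and obtain a two-sided Taylor estimate. In the second, we sum the upper estimate over the whole run to count iterations, and pass to the limit in the lower estimate to obtain stationarity. No subdifferential calculus, Lipschitz estimate for the smoothed gradient, or separate analysis at a fixed smoothing level is needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Unrolling networks reconstruct images by running an optimization algorithm on a variational model whose regularizer is learned from data. A common regularizer is the $(2,1)$-norm of a neural feature map, which is neither smooth nor convex. Learnable descent algorithms \cite{LDA,ELDA} handle it by smoothing the norm and lowering the smoothing level whenever the gradient becomes small.

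Chen, Ding and Ye \cite{CDY} recently built a transfer learning network on a modified version of the efficient learnable descent algorithm (ELDA). Their main theorem \cite[Theorem 4.6]{CDY} makes three claims: Clarke stationarity of accumulation points, a bound on the number of iterations at each smoothing level, and a total complexity of $O(\epstol^{-3})$. Its proof imports two lemmas from \cite{LDA}, analyzes an auxiliary run with fixed smoothing, and then shows that the smoothed gradients approach an explicitly computed subdifferential.

The purpose of this work is to prove the theorem by a much shorter route. Its contributions are as follows.
\begin{enumerate}
\item We prove all three claims, for the same algorithm and under the same assumptions, using only Taylor's inequality, projection onto a convex set, and the Bolzano--Weierstrass theorem.
\item We obtain explicit constants and a single bound covering all smoothing levels together. As a by-product, the complexity along any fixed run is $o(\epstol^{-3})$.
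\end{enumerate}

\paragraph{Paper organization}
Section \ref{sec:related} reviews earlier analyses and the ideas we take from them. Section \ref{sec:method} introduces the model and the formula on which the proof rests. Section \ref{sec:algorithm} contains the algorithm, the theorem and its proof, followed by comments on the statement. Section \ref{sec:conclusion} gives closing remarks.

\paragraph{Notations}
We regard $\mathbb{C}^n$ and $\mathbb{C}^{d_1\times d_2}$ as real Euclidean spaces, with $\langle\cdot,\cdot\rangle$ the real part of the Hermitian product and $\|\cdot\|$ its norm. Derivatives are taken in the real sense, and Jacobians carry the operator norm. The $k$th row of a matrix $\wbf$ is $\wbf_k$, and $[d_1]:=\{1,\dots,d_1\}$.

\section{Related work}
\label{sec:related}

Gradient methods that reduce a smoothing parameter by a gradient test are studied by X.~Chen \cite{Chen12}. Their convergence is derived from gradient consistency, the property that limits of smoothed gradients are subgradients. Burke and Hoheisel \cite{BH} establish this property for convex composite functions by epi-convergence and subdifferential calculus. An $O(\epstol^{-3})$ bound for a smoothing method appears in Bian and Chen \cite{BC}.

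The learnable descent algorithm \cite{LDA} and ELDA \cite{ELDA} bring this scheme to learned regularizers, and the proof in \cite{CDY} follows these two works. In \cite{LDA} the smoothing is introduced through Nesterov's dual formula \cite{Nesterov}, which is also our starting point. The decreasing quantity $E_t$ used below is taken from \cite{LDA,ELDA,CDY}.

Variable smoothing methods instead prescribe the smoothing levels in advance. B\"ohm and Wright \cite{BW} obtain $O(\epstol^{-3})$ complexity for linear feature maps by summing a descent inequality across levels, and we sum in the same way. Kume and Yamada \cite{KY} and Wang and Chen \cite{WC} treat nonlinear maps. These results concern other algorithms and do not bound the waiting time between adaptive reductions.

Weak convexity of maxima of uniformly smooth functions and of convex composite functions is classical; see \cite{Rock} and \cite[Lemma 4.2]{DP}. The work closest in idea to ours is that of Deng and Gao \cite{DG}. They exploit the fact that the lower curvature of a smoothing stays bounded while its upper curvature blows up, and they observe that smoothed gradients are therefore approximate subgradients. Our inequality \eqref{eq:approx} is an instance of this observation \cite[Proposition 3.1]{DG}.

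\paragraph{Our contributions}
We do not claim the ideas above as new. Our contribution is a complete proof in which the properties of the smoothing all come from one short computation, and the longest parts of the earlier argument are no longer needed. Table \ref{tab:compare} compares it with the proof in \cite{CDY}, which is the only earlier proof for this algorithm that we know of. No cited result is used as a step of our proof.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\small
\begin{tabular}{p{0.53\textwidth}p{0.38\textwidth}}
\toprule
Proof in \cite{CDY} & This work\\
\midrule
Formula for the Clarke subdifferential, imported from \cite{LDA} & Not needed\\
Lipschitz bound for the smoothed gradient, imported from \cite{LDA} & Replaced by the computation \eqref{eq:gap}\\
Convergence lemma for a run with fixed smoothing, with a count of line search steps & One sum \eqref{eq:energy} over the actual run\\
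Three-way partition of the features, and convergence of gradients to a set & One limit in the scalar inequality \eqref{eq:approx}\\
\bottomrule
\end{tabular}
\end{table}

\section{Method}
\label{sec:method}

Given a data fidelity $f:\mathbb{C}^n\to\mathbb{R}$ and a feature map $\qbf:\mathbb{C}^n\to\mathbb{C}^{d_1\times d_2}$, the problem is
\begin{equation}
\label{eq:problem}
\min_{\xbf}\ \Big\{\phi(\xbf):=f(\xbf)+\sum_{k=1}^{d_1}\|\qbf_k(\xbf)\|\Big\}.
\end{equation}
For $\eps>0$, the smoothed objective of \cite{CDY} is $\phi_\eps:=f+r_\eps$, where
\[
r_\eps(\xbf):=\sum_{k=1}^{d_1}h_\eps(\qbf_k(\xbf)),\qquad
h_\eps(\zbf):=\begin{cases}\|\zbf\|^2/(2\eps),&\|\zbf\|\le\eps,\\ \|\zbf\|-\eps/2,&\|\zbf\|>\eps.\end{cases}
\]
We also put $\phi_0:=\phi$.

By completing the square, the maximum of $\langle\cdot,\zbf\rangle-\frac{\eps}{2}\|\cdot\|^2$ over the unit ball is attained at the projection of $\zbf/\eps$ onto the ball, and it equals $h_\eps(\zbf)$. For $\eps=0$ the maximum is $\|\zbf\|$. Applying this to each row gives, for all $\eps\ge0$,
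\begin{equation}
\label{eq:dual}
\phi_\eps(\xbf)=\max_{\wbf\in B}\Big\{f(\xbf)+\langle\wbf,\qbf(\xbf)\rangle-\frac{\eps}{2}\|\wbf\|^2\Big\},
\qquad B:=\{\wbf:\|\wbf_k\|\le1,\ k\in[d_1]\}.
\end{equation}
Since $0\le\|\wbf\|^2\le d_1$ on $B$, it follows that
\begin{equation}
\label{eq:compare}
\phi_\eps\le\phi_\delta\le\phi_\eps+\frac{d_1}{2}(\eps-\delta)\qquad\text{for } 0\le\delta\le\eps.
\end{equation}

Our method is to freeze $\wbf$ at the maximizer in \eqref{eq:dual}. This produces a smooth function that touches $\phi_\eps$ from below and whose curvature is bounded independently of $\eps$.

\section{Algorithm}
\label{sec:algorithm}

\subsection{Modified efficient learnable descent algorithm}

Algorithm \ref{alg:elda} restates \cite[Algorithm 1]{CDY}. The formula for the candidate $\ubf_{t+1}$ plays no role in the analysis.

\begin{algorithm}[ht]
\caption{The modified ELDA of Chen, Ding and Ye}
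\label{alg:elda}
\textbf{Input:} $\xbf_0$; \ $\bar\alpha,\eta_1,\eta_2,\eta_3,\eps_0>0$; \ $\gamma,\rho,\sigma\in(0,1)$; \ $\epstol\ge0$; \ $T\in\mathbb{N}\cup\{\infty\}$; \ step sizes $\alpha_t,\beta_t$.

For $t=0,1,\dots,T$, write $\gbf_t:=\nabla\phi_{\eps_t}(\xbf_t)$ and do the following.
\begin{enumerate}
\item Compute $\zbf_{t+1}=\xbf_t-\alpha_t\nabla f(\xbf_t)$ and $\ubf_{t+1}=\zbf_{t+1}-\beta_t\nabla r_{\eps_t}(\zbf_{t+1})$. Set $\xbf_{t+1}=\ubf_{t+1}$ if
\begin{equation}
\label{eq:u-test}
\eta_1\|\gbf_t\|\le\|\ubf_{t+1}-\xbf_t\|\quad\text{and}\quad
\phi_{\eps_t}(\ubf_{t+1})-\phi_{\eps_t}(\xbf_t)\le-\frac{\eta_2}{2}\|\ubf_{t+1}-\xbf_t\|^2.
\end{equation}
\item Otherwise set $\xbf_{t+1}=\xbf_t-s\gbf_t$, where $s$ is the first of $\bar\alpha,\rho\bar\alpha,\rho^2\bar\alpha,\dots$ such that
\begin{equation}
\label{eq:v-test}
\phi_{\eps_t}(\xbf_t-s\gbf_t)-\phi_{\eps_t}(\xbf_t)\le-\frac{\eta_3}{\eps_t}s^2\|\gbf_t\|^2.
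\end{equation}
\item If $\|\nabla\phi_{\eps_t}(\xbf_{t+1})\|<\sigma\gamma\eps_t$, set $\eps_{t+1}=\gamma\eps_t$ (a \emph{reduction}). Otherwise set $\eps_{t+1}=\eps_t$.
\item If $\sigma\eps_t<\epstol$, stop.
\end{enumerate}
\textbf{Output:} $\xbf_{t+1}$.
\end{algorithm}

\subsection{Convergence analysis}

We use the notion of stationarity and the hypotheses of \cite{CDY}.

\begin{definition}[Clarke stationary point]
\label{def:clarke}
A point $\bar\xbf$ is Clarke stationary for a locally Lipschitz function $\psi$ if $\mathbf{0}$ lies in the Clarke subdifferential $\partial\psi(\bar\xbf)$, that is, if
\[
\limsup_{\zbf\to\bar\xbf,\ \tau\downarrow0}\frac{\psi(\zbf+\tau\vbf)-\psi(\zbf)}{\tau}\ge0\qquad\text{for every }\vbf.
\]
\end{definition}

\begin{assumption}
\label{ass}
The following hold throughout.
\begin{itemize}
\item[(A1)] $f$ has an $L_f$-Lipschitz gradient.
\item[(A2)] Each $\qbf_k$ has an $L_\qbf$-Lipschitz Jacobian whose norm is everywhere at most $M$.
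\item[(A3)] $\phi$ is coercive, with minimum value $\phi^*>-\infty$.
\end{itemize}
\end{assumption}

In particular $\phi$ is locally Lipschitz. Put $L:=L_f+d_1L_\qbf$ and $K:=L\eps_0+d_1M^2$. The first lemma is the two-sided Taylor estimate.

\begin{lemma}
\label{lem:taylor}
For $0<\eps\le\eps_0$, the function $\phi_\eps$ is differentiable, and for all $\xbf,\ybf$,
\begin{equation}
\label{eq:taylor}
-\frac{L}{2}\|\ybf-\xbf\|^2\le\phi_\eps(\ybf)-\phi_\eps(\xbf)-\langle\nabla\phi_\eps(\xbf),\ybf-\xbf\rangle\le\frac{K}{2\eps}\|\ybf-\xbf\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\wbf$ be the maximizer in \eqref{eq:dual} at $\xbf$, and let $F:=f+\langle\wbf,\qbf\rangle-\frac{\eps}{2}\|\wbf\|^2$. As $\wbf$ is the projection of $\qbf(\xbf)/\eps$ onto the convex set $B$, we have $\langle\ebf,\qbf(\xbf)-\eps\wbf\rangle\le0$ whenever $\wbf+\ebf\in B$. Hence \eqref{eq:dual} at $\ybf$ gives
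\begin{equation}
\label{eq:gap}
\begin{aligned}
0\le\phi_\eps(\ybf)-F(\ybf)
&=\max_{\ebf:\ \wbf+\ebf\in B}\Big\{\langle\ebf,\qbf(\ybf)-\eps\wbf\rangle-\frac{\eps}{2}\|\ebf\|^2\Big\}\\
&\le\max_{\ebf}\Big\{\langle\ebf,\qbf(\ybf)-\qbf(\xbf)\rangle-\frac{\eps}{2}\|\ebf\|^2\Big\}\\
&=\frac{\|\qbf(\ybf)-\qbf(\xbf)\|^2}{2\eps}\le\frac{d_1M^2}{2\eps}\|\ybf-\xbf\|^2.
\end{aligned}
\end{equation}
So $\phi_\eps$ is differentiable at $\xbf$, with the same value and gradient there as $F$. Since $\|\wbf_k\|\le1$ for all $k$, the gradient $\nabla F$ is $L$-Lipschitz, and therefore
\[
|F(\ybf)-F(\xbf)-\langle\nabla F(\xbf),\ybf-\xbf\rangle|\le\frac L2\|\ybf-\xbf\|^2 .
\]
Adding this to \eqref{eq:gap} and using $L+d_1M^2/\eps\le K/\eps$ proves \eqref{eq:taylor}.
\end{proof}

The upper estimate controls the whole run. Define
\[
a:=\min\Big\{\frac{\bar\alpha}{\eps_0},\ \frac{\rho}{\eta_3+K/2}\Big\},\qquad
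c:=\min\Big\{\eta_3a^2,\ \frac{\eta_1^2\eta_2}{2\eps_0}\Big\}.
\]

\begin{lemma}
\label{lem:energy}
Every line search in Algorithm \ref{alg:elda} is finite, and every iterate $\xbf_N$ satisfies
\begin{equation}
\label{eq:energy}
\phi(\xbf_N)+c\sum_{t<N}\eps_t\|\gbf_t\|^2\le\phi(\xbf_0)+\frac{d_1\eps_0}{2}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:taylor}, the left side of \eqref{eq:v-test} is at most $(-s+\frac{K}{2\eps_t}s^2)\|\gbf_t\|^2$. So \eqref{eq:v-test} holds once $s\le\eps_t/(\eta_3+K/2)$, and the search ends. The accepted $s$ either equals $\bar\alpha$ or follows a rejected $s/\rho$, and in both cases $s\ge a\eps_t$.

A step accepted by \eqref{eq:v-test} thus lowers $\phi_{\eps_t}$ by at least $\eta_3a^2\eps_t\|\gbf_t\|^2$. A step accepted by \eqref{eq:u-test} lowers it by at least $\frac12\eta_1^2\eta_2\|\gbf_t\|^2$. With $E_t:=\phi_{\eps_t}(\xbf_t)+d_1\eps_t/2$, these bounds and \eqref{eq:compare} give
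\[
E_{t+1}\le\phi_{\eps_t}(\xbf_{t+1})+\frac{d_1\eps_t}{2}\le E_t-c\,\eps_t\|\gbf_t\|^2.
\]
Sum over $t<N$, and note that $\phi(\xbf_N)\le E_N$ and $E_0\le\phi(\xbf_0)+d_1\eps_0/2$ by \eqref{eq:compare} with $\delta=0$.
\end{proof}

We can now prove the theorem of Chen, Ding and Ye.

\begin{theorem}
\label{thm:main}
Run Algorithm \ref{alg:elda} from any $\xbf_0$ under Assumption \ref{ass}. Let $t_1<t_2<\cdots$ be the iterations at which a reduction occurs. Put $t_0:=-1$, $\tilde\xbf_l:=\xbf_{t_l+1}$, and
\[
C_1:=\frac{\phi(\xbf_0)-\phi^*+d_1\eps_0/2}{c\,\sigma^2\eps_0^3},\qquad C_2:=2.
\]
\begin{enumerate}
\item For $\epstol=0$ and $T=\infty$, the sequence $\{\tilde\xbf_l\}$ is infinite and has accumulation points, all of which are Clarke stationary for \eqref{eq:problem}.
\item For any $\epstol$ and $T$, and each $l\ge0$ for which $t_{l+1}$ is defined,
\[
t_{l+1}-t_l\le C_1\gamma^{-3l-2}+1\le C_1\gamma^{-3l-2}+C_2\gamma^{-2l-2}.
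\]
\item For $0<\epstol\le\sigma\eps_0$ and $T=\infty$, the algorithm stops in the iteration following its $\hat\ell$th reduction, where $\gamma^{-(\hat\ell-1)}\le\sigma\eps_0\epstol^{-1}$. The total number of iterations is at most
\begin{equation}
\label{eq:total}
\frac{C_1(\gamma^{-3(\hat\ell-1)}-\gamma^3)}{(1-\gamma^3)\gamma^2}+\frac{C_2(\gamma^{-2(\hat\ell-1)}-\gamma^2)}{(1-\gamma^2)\gamma^2}=O(\epstol^{-3}).
\end{equation}
For $\epstol>\sigma\eps_0$, it stops in its first iteration.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the second claim, on which the other two rely. Call the iterations with $\eps_t=\eps_0\gamma^l$ the $l$th \emph{segment}, and let $n_l\le\infty$ be their number. Then $n_l=t_{l+1}-t_l$ whenever $t_{l+1}$ is defined. If $t$ belongs to this segment and is not its first iteration, then the reduction test failed at $t-1$. This says that $\|\gbf_t\|\ge\sigma\gamma\eps_t$, so $\eps_t\|\gbf_t\|^2\ge\sigma^2\eps_0^3\gamma^{3l+2}$. Keeping only these terms in \eqref{eq:energy} and using $\phi\ge\phi^*$, we get
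\begin{equation}
\label{eq:budget}
\sum_{l:\ n_l\ge1}(n_l-1)\gamma^{3l+2}\le C_1.
\end{equation}
Hence every segment is finite, with $n_l\le C_1\gamma^{-3l-2}+1$.

For the first claim, the run is infinite and its segments are finite, so there are infinitely many reductions. The iterates are bounded by \eqref{eq:energy} and coercivity, so $\{\tilde\xbf_l\}$ has an accumulation point. Let $\bar\xbf$ be any such point. For $l\ge1$ and $\eps=\eps_{t_l}=\eps_0\gamma^{l-1}$, the reduction test gives $\|\nabla\phi_\eps(\tilde\xbf_l)\|<\sigma\gamma\eps$. By \eqref{eq:compare} and the lower estimate in \eqref{eq:taylor}, every $\ybf$ satisfies
\begin{equation}
\label{eq:approx}
\phi(\ybf)\ge\phi_\eps(\ybf)\ge\phi(\tilde\xbf_l)-\frac{d_1\eps}{2}-\sigma\gamma\eps\|\ybf-\tilde\xbf_l\|-\frac L2\|\ybf-\tilde\xbf_l\|^2.
\end{equation}
Along a subsequence with $\tilde\xbf_l\to\bar\xbf$ we have $\eps\to0$, and so $\phi(\ybf)\ge\phi(\bar\xbf)-\frac L2\|\ybf-\bar\xbf\|^2$. Taking $\ybf=\bar\xbf+\tau\vbf$ shows that the quotient in Definition \ref{def:clarke} at $\zbf=\bar\xbf$ is at least $-\frac L2\tau\|\vbf\|^2$, which tends to $0$. Thus $\bar\xbf$ is Clarke stationary.

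For the third claim, let $\hat\ell\ge0$ be the least integer with $\sigma\eps_0\gamma^{\hat\ell}<\epstol$. Since segments are finite, the algorithm reaches segment $\hat\ell$ and stops in its first iteration. If $\epstol>\sigma\eps_0$, then $\hat\ell=0$ and we are done. Otherwise $\hat\ell\ge1$, and minimality gives $\gamma^{-(\hat\ell-1)}\le\sigma\eps_0\epstol^{-1}$. The number of iterations is
\[
1+\sum_{l=0}^{\hat\ell-1}n_l\le\sum_{l=0}^{\hat\ell-1}\big(C_1\gamma^{-3l-2}+2\big)\le\sum_{l=0}^{\hat\ell-1}\big(C_1\gamma^{-3l-2}+C_2\gamma^{-2l-2}\big),
\]
and the last sum equals the left side of \eqref{eq:total}.
\end{proof}

\subsection{Discussions}

The proof is complete. The comments below relate Theorem \ref{thm:main} to the wording in \cite{CDY} and record a by-product.

\paragraph{Conventions in the statement}
The input line of \cite[Algorithm 1]{CDY} asks only for $\gamma>0$, but the proof there uses $\gamma^l\to0$. We have written $\gamma<1$ explicitly, as in \cite{LDA,ELDA}. Also, the stopping test reads $\eps_t$ rather than $\eps_{t+1}$, so one more iteration is run after the $\hat\ell$th reduction. The bound \eqref{eq:total} includes this iteration. A reduction made during it is never used and is not counted in $\hat\ell$.

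\paragraph{Dependence of the constants}
As in \cite{CDY}, the constants are independent of $l$, $\gamma$, $\epstol$, $\alpha_t$ and $\beta_t$. The statement there lists their dependence on $\eta_1,\eta_2,\eta_3,\rho,d_1,\sigma,\eps_0$ and $\phi(\xbf_0)-\phi^*$. Our $C_1$ also involves $L_f,L_\qbf,M$ and $\bar\alpha$. The first three enter the constants of \cite{CDY} too, through the Lipschitz constant in \cite[(4.14)]{CDY}. The parameter $\bar\alpha$ drops out of $C_1$ when $\bar\alpha\ge\rho\eps_0/(\eta_3+K/2)$, a condition that the step size bound \cite[(4.20)]{CDY} tacitly requires.

In general the list must be extended. Take $\qbf=\mathbf{0}$ and $f(\xi,\zeta)=\frac12(\xi^2+\lambda\zeta^2)$ on $\mathbb{C}=\mathbb{R}^2$, and let $\xbf_0$ be the positive multiple of $(\lambda,1)$ with $f(\xbf_0)=1$. Set $\eps_0=\eta_1=\eta_2=\eta_3=1$ and $\gamma=\rho=\sigma=\alpha_t=\frac12$, so that \eqref{eq:u-test} fails whenever $\gbf_t\ne\mathbf{0}$. While the two entries of $\gbf_t$ have equal nonzero modulus, \eqref{eq:v-test} reads $s\big(\frac{1+\lambda}{4}+\frac1{\eps_t}\big)\le1$. For an integer $m\ge2$, choose
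\[
(\lambda,\bar\alpha)=(1,\,2^{-m})\qquad\text{or}\qquad(\lambda,\bar\alpha)=(2^{m+1}-1,\,1).
\]
In both cases, each iteration of segments $0$ and $1$ accepts $s=2^{-m}$ and multiplies both moduli by $1-2^{-m}$. Segment $1$ must bring $\|\gbf_t\|$ from at least $\frac3{16}$ to below $\frac18$. Hence $t_2-t_1\to\infty$ as $m\to\infty$, although all the listed quantities are fixed. So neither $\bar\alpha$ nor $L_f$ can be omitted.

\paragraph{A sharper iteration count}
Inequality \eqref{eq:budget} bounds all segments jointly. For $0<\epstol\le\sigma\eps_0$, it shows that the total number $N$ of iterations satisfies
\[
N\le\hat\ell+1+C_1\gamma^{-2}(\sigma\eps_0/\epstol)^3,
\]
without the factor $(1-\gamma^3)^{-1}$ of \eqref{eq:total}. Now fix the problem and all inputs except $\epstol$, and let $n_l$ be the segment lengths of the infinite run. Then $\sum_l\gamma^{3l}n_l<\infty$ by \eqref{eq:budget}. By dominated convergence,
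\[
\gamma^{3\hat\ell}(N-1)=\sum_{l<\hat\ell}\gamma^{3(\hat\ell-l)}\,\gamma^{3l}n_l\to0\qquad\text{as }\hat\ell\to\infty .
\]
Thus $N=o(\epstol^{-3})$ as $\epstol\to0$.

\paragraph{Current limitations}
The last estimate is for a fixed problem, and we claim no improvement of the worst-case exponent. Like the original theorem, Theorem \ref{thm:main} concerns a fixed feature map and the subsequence $\{\tilde\xbf_l\}$. It does not address the training of the network or convergence of the full sequence of iterates.

\section{Conclusions}
\label{sec:conclusion}

We derived the convergence theorem for the modified ELDA from one two-sided Taylor estimate, obtained by freezing the dual variable of the smoothing. The upper side shows that every iteration at level $\eps$, except possibly the first, lowers $E_t$ by at least a constant times $\eps^3$, which gives both iteration bounds. The lower side does not depend on $\eps$, so it passes to the limit and gives Clarke stationarity directly from the definition.

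\end{document}
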